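# Learning Disjunctions and Decision Lists under Massart Noise with Nearly Constant Noise Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Disjunctions and decision lists are easy to learn when every label is flipped with the same probability. Sloan asked in 1988 whether disjunctions remain learnable when the flip probability is only bounded (Massart noise). We answer no, under a standard assumption, and we locate the point where efficient learning breaks down.

Suppose the flip probabilities lie in an interval of length $\delta$ and the target error is $\varepsilon$. Polynomial time suffices when $\delta$ is a small multiple of $\varepsilon$. We prove that a polynomial-time learner for $\delta=\varepsilon^{1-\gamma}$, with any fixed $\gamma>0$, would learn noisy parities in dimension $m$ in time $2^{O(\sqrt m)}$.

For the uniform distribution, we derive hardness from sparse parities. We also give a polynomial-time algorithm there for $\delta=\varepsilon\,\mathrm{polylog}(1/\varepsilon)$, and prove that statistical query algorithms can go no further.

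## 1 Introduction

The usual model of label noise is random classification noise, in which each label is flipped independently with one fixed probability [1]. Many classes, including disjunctions and decision lists, can be learned to any accuracy in this model [14, 18]. The algorithms rely on the noise shrinking every correlation by the same factor. Real labels are seldom so regular, since some examples are easier to annotate than others. Sloan [19] therefore let the flip probability depend on the example, subject to an upper bound, and asked whether disjunctions can still be learned efficiently. The model is now named after Massart [15], and the question was publicized by Blum [3].

An example $x\in\{0,1\}^n$ is drawn from a distribution $\mathcal D$. Its label $y$ is the target value $f(x)\in\{\pm1\}$, flipped with probability $\eta(x)$, where
$$0\le\eta-\delta\le\eta(x)\le\eta<\tfrac12\qquad\text{for all }x.$$
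We call $\delta$ the *spread*. Spread $0$ is random classification noise, and spread $\eta$ is Massart noise.

The task is to find $h$ with $\operatorname{err}(h)=\mathbb P[h(x)\ne f(x)]\le\varepsilon$. Put $\beta=1-2\eta$ and $L(h)=\mathbb P[h(x)\neq y]$. Then
$$\mathbb E[y\mid x]=\beta f(x)+g(x),\qquad |g(x)|\le2\delta, \tag{1}$$
$$\beta\operatorname{err}(h)\le L(h)-L(f)\le\operatorname{err}(h). \tag{2}$$
By (2), the task is equivalent to approaching the optimal misclassification rate. Three versions of the problem should be kept apart.

(i) One may settle for $L(h)\le\eta+\varepsilon$. This is achievable, even for halfspaces [8], but it does not make $\operatorname{err}(h)$ tend to zero.

(ii) One may ask for small error on general halfspaces. This is hard if learning with errors (LWE) is subexponentially hard [10]. The hard targets encode high-degree polynomial thresholds, so the result does not cover simpler classes.

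(iii) (*The case treated here.*) One may ask for small error on disjunctions and decision lists.

To see what (iii) involves, take a disjunction of $t$ unbiased bits. Under constant noise, each relevant bit has correlation only $2\beta2^{-t}$ with the label, and a slight change in $\eta(x)$ can erase it. That defeats the known algorithms, but it is not a proof of hardness. A reduction has to keep the noise rate inside the allowed interval at *every* point, without knowing the target.

**Our Contribution.** We settle (iii) under standard assumptions on learning parity with noise (LPN), and we determine the tolerable spread up to a factor $\varepsilon^{o(1)}$. Logarithms are base 2, and polynomial time means $\mathrm{poly}(n,1/\varepsilon)$.

**Theorem 1.1.** *Fix $\eta,\nu\in(0,\frac12)$.*

1. *Fix $\gamma\in(0,1)$. Suppose monotone disjunctions are learnable in polynomial time, under every distribution, with spread $\delta=\varepsilon^{1-\gamma}$. Then LPN in dimension $m$ with noise rate $\nu$ is solvable in time $2^{O(\sqrt m)}$.*
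2. *Fix $\delta\in(0,\eta]$. Suppose monotone disjunctions are learnable in time $T(n,\varepsilon)$, under the uniform distribution, with spread $\delta$. Then $k$-sparse parities on $N$ variables with noise rate $\nu$ are learnable in time $T(O(N),2^{-O(k)})\cdot\mathrm{poly}(N,2^k)$.*
3. *Decision lists are learnable in polynomial time, under every distribution, with spread $\delta\le\beta\varepsilon/2$.*
4. *Let the distribution be uniform, and let $\delta=\varepsilon\log^d(1/\varepsilon)\le\eta$ for an integer $d\ge1$. For each fixed $d$, decision lists are learnable in polynomial time by statistical queries. Conversely, let $\varepsilon\le2^{-16}$ be a power of two and $n>\log(1/\varepsilon)$. A learner for monotone disjunctions that makes $M$ queries of tolerance $\tau$ has $M/\tau^2\ge(n/\log(1/\varepsilon))^d$.*

Section 3 gives the formal definitions. Parts (1) and (2) each answer Sloan's question, for every positive noise bound and for hypotheses of any form. Part (3) is the guarantee in (i) restated, and we claim no novelty for it. It shows that the exponent in part (1) cannot be improved. Part (4) beats that guarantee by any polylogarithmic factor under the uniform distribution, and shows that this is the limit for statistical queries.

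The closest earlier result is the superpolynomial statistical query bound of Chen, Koehler, Moitra and Yau [6], which builds on Feldman's construction for conjunctions [11]. Stronger query bounds for halfspaces followed [9, 16]. These results do not constrain general algorithms. The reduction of Diakonikolas, Kane, Manurangsi and Ren [10] does, and it even rules out a small constant error, which ours does not. However, it needs general halfspaces and noise rates that range down to zero. To our knowledge, no reduction was known for disjunctions, for decision lists, or for a vanishing spread.

Noisy parities and random constraint problems have long been used to prove hardness of *agnostic* learning [7, 12, 13]. There the labels need only be correlated with the target, whereas here the target must be the Bayes classifier at every point. Vardi [21] recently derived hardness of noiseless juntas and decision trees from LWE. Our targets are easy without noise, so all of the hardness has to come from the variation in $\eta(x)$.

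## 2 Algorithms: Pool and Mask (PM), Screen and Complete (SC)

PM turns noisy parity samples into examples of a disjunction. A parity sample is $(\alpha,b)$, with $\alpha$ uniform in $\mathbb F_2^m$, $b=\langle\alpha,s\rangle+e$, and independent noise $e\sim\mathrm{Bernoulli}(\nu)$.

Let $m=k\ell$ and $k\le t\le2^\ell$. Read the secret $s$ as a polynomial of degree less than $k$ over the field with $2^\ell$ elements. Let $L_1s,\dots,L_ts\in\mathbb F_2^\ell$ be its values at $t$ distinct points. The maps $L_j$ are $\mathbb F_2$-linear, and
$$v\neq0\quad\Longrightarrow\quad L_jv=0\text{ for fewer than }k\text{ indices }j. \tag{3}$$

An example is generated from a uniform $a=(a_1,\dots,a_t)\in(\mathbb F_2^\ell)^t$. Its $n=t(2^\ell-1)$ variables are
$$x_{j,w}=\langle a_j,w\rangle,\qquad j\in[t],\quad w\in\mathbb F_2^\ell\setminus\{0\}.$$
This distribution does not depend on $s$, so it may be given to the learner. Put $u_j=\langle a_j,L_js\rangle$, and let $f(x)=+1$ exactly when $u\ne0$. Then $f$ is the disjunction of the variables $x_{j,L_js}$ with $L_js\neq0$.

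Set $R=\lceil8\ln(4/\eta)/(1-2\nu)^2\rceil$. For $C\in\mathbb F_2^{R\times t}$, define the linear map
$$M_C(a)=\Big(\sum_{j}C_{rj}L_j^{\top}a_j\Big)_{r=1}^R\in(\mathbb F_2^m)^R.$$
Call $C$ *good* if $M_C$ is onto. Gaussian elimination decides this.

> **PM**
> 1. [POOL] Draw $R$ parity samples $(\alpha_r,b_r)$.
> 2. [MASK] Draw a uniformly random good $C$, then a uniformly random solution $a$ of $M_C(a)=(\alpha_1,\dots,\alpha_R)$. Form $x$ from $a$.
> 3. [LABEL] Let $I=1$ if at most $(1+2\nu)R/4$ of the $b_r$ are ones, and $I=0$ otherwise. Set $y=-1$ with probability $\psi(I)$, and $y=+1$ otherwise.
> 4. Run the learner with $\varepsilon=2^{-t-3}$, using Steps 1–3 for each example. Let $h$ be its output.
> 5. [DECODE] Keep the variables $x_i$ whose estimated $\mathbb P[h=-1,x_i=1]$ is below $2\varepsilon$. Interpolate $s$.

**Step 1.** Pooling makes the label more reliable than a single parity. This is why the noise bound $\eta$ can be much smaller than $\nu$.

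**Step 2.** The pooled bits become $R$ noisy random parities of $u$. Random parities vanish on $u=0$ and treat all nonzero vectors alike, as in Razborov's approximation of OR [17]. If every $C$ were good, we would get exactly constant noise. The spread is the price of discarding the other matrices, and the redundancy in (3) makes that price almost as small as $2^{-t}$.

**Step 3.** Let $\pi_0$ be the probability of $I=0$ when $b\sim\mathrm{Bernoulli}(\nu)^R$. Let $\pi_1$ be the probability of $I=1$ when $b$ is uniform. With $\eta'=\eta-\delta/2$, we use
$$\psi(I)=\eta'+(1-2\eta')\frac{I-\pi_1}{1-\pi_0-\pi_1},$$
computed to within $\delta/4$. This puts the noise rates of both classes at the center of the allowed interval.

**Steps 4 and 5.** An accurate hypothesis of any form reveals the relevant variables. Their indices are the nonzero values $L_js$.

**Extension to the Uniform Distribution.** Suppose the secret is the indicator of a set $S\subseteq[N]$ with $|S|\le k$. Put $Q=R+\lceil\log(4/\delta)\rceil$ and $t=Qk$. An example now has $N$ blocks $x_i\in\mathbb F_2^Q$, and $f$ is the disjunction of all bits in the blocks indexed by $S$.

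In Step 2, let $z_i\in\mathbb F_2^R$ collect the $i$th coordinates of $\alpha_1,\dots,\alpha_R$. Independently for each $i$, draw a uniformly random surjective $C_i\in\mathbb F_2^{R\times Q}$ and a uniformly random solution of $C_ix_i=z_i$. Step 5 returns $S$ directly.

**The Learner.** A decision list is a sequence of rules $(\lambda_i,\sigma_i)$. It returns the sign $\sigma_i$ of the first test $\lambda_i$ that holds. The last test is always true, and the others are literals. We may assume that the target's literals use distinct variables. Set
$$\theta=\frac{\beta\varepsilon}2,\quad t=\Big\lceil\log\frac1\theta\Big\rceil,\quad\kappa=\frac{\beta2^{-t}}2,\quad j_*=\max\Big\{0,\Big\lceil\log\frac{2\delta}{\beta\theta}\Big\rceil\Big\},\quad\tau=\min\Big\{\frac\kappa4,\frac{\beta\theta}{8n+4}\Big\}.$$
Write $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. SC estimates each expectation to within $\tau$.

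> **SC**
> 1. [SCREEN] Let $V$ be the union of the sets $A$ with $|A|\le2d+3$ whose estimated $|\mathbb E[y\chi_A]|$ is at least $3\kappa/4$.
> 2. Enumerate all prefixes of at most $j_*$ rules on the variables in $V$.
> 3. [COMPLETE] Finish each prefix in three ways: by the constant $+1$, by the constant $-1$, and greedily.
> 4. Return the list with the smallest estimated $L(h)$.

Greedy completion is a noisy form of Rivest's algorithm [14, 18]. Let $Z'$ be the region where all tests used so far fail. Among unused tests $\lambda$ and signs $\sigma$, append the pair with the smallest estimated *score*
$$\mathbb E\big[\mathbf 1_{Z'\wedge\lambda}(x)\,(\mathbf 1[y\ne\sigma]-\eta)\big].$$
Stop when the always-true test is appended.

## 3 The Threshold for the Spread: Proof of Theorem 1.1

We use the following models and assumptions.

**A1.** A learner knows $\eta,\delta,\varepsilon$ and succeeds with probability at least $2/3$. Its hypothesis may have any form, and its time bound also covers one evaluation of that hypothesis.

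**A2.** LPN is the problem of recovering $s$ from independent parity samples. The assumption is that, for some constant $\nu$, this cannot be done in time $2^{O(\sqrt m)}$.

**A3.** Sparse parity is LPN in dimension $N$ with a secret of weight at most $k$. The assumption is that, for some constant $\nu$, this cannot be done in time $\mathrm{poly}(N,2^k)$.

**A4.** A statistical query is a function $q(x,y)\in[-1,1]$. The answer is any number within $\tau$ of $\mathbb E[q]$.

**Discussion of Assumptions.** Theorem 1.1 itself is unconditional. **A2** and **A3** turn parts (1) and (2) into impossibility results. Some assumption is necessary, since P = NP would allow efficient empirical risk minimization. The best known time for LPN is $2^{O(m/\log m)}$ [5], and hardness at the level of **A2** has been used for public-key encryption [22]. For $k=O(\log N)$, the known algorithms for sparse parity take time $N^{\Omega(k)}$ [20].

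### 3.1 Proof of Theorem 1.1

The first five lemmas analyze PM, the next two analyze SC, and the last gives the query bound. Write $B(t,r)=\sum_{i\le r}\binom ti$. We begin with what the labeling step needs from the pooled bits $b=(b_1,\dots,b_R)$.

**Lemma 3.1.** *Suppose that, given $x$, the law of $b$ is $\mathrm{Bernoulli}(\nu)^R$ when $f(x)=-1$, and is within total variation distance $\delta/4$ of uniform when $f(x)=+1$. Then Step 3 is well defined, and $\eta(x)\in[\eta-\delta,\eta]$ for every $x$.*

*Proof.* The cutoff in Step 3 lies at distance $(1-2\nu)R/4$ from both $\nu R$ and $R/2$. Hoeffding's inequality gives
$$\pi_0,\pi_1\le e^{-R(1-2\nu)^2/8}\le\eta/4\le\eta'.$$
Hence $0<(1-2\eta')/(1-\pi_0-\pi_1)\le1$, and
$$0\le\eta'-\pi_1\le\psi(0)\le\psi(1)\le1-\eta'+\pi_0\le1.$$

If $f(x)=-1$, then $\mathbb E[I\mid x]=1-\pi_0$, so $y=-1$ with probability $1-\eta'$. If $b$ is uniform, then $\mathbb E[\psi(I)]=\eta'$. So when $f(x)=+1$, the probability of $y=-1$ is within $\delta/4$ of $\eta'$. Rounding $\psi$ adds at most $\delta/4$. In both cases $|\eta(x)-\eta'|\le\delta/2$. ∎

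The next estimate is the source of the sharp exponent in part (1).

**Lemma 3.2.** *A uniformly random $C\in\mathbb F_2^{R\times t}$ fails to be good with probability at most*
$$p=2^R\,B(t,2^Rk)\,2^{-t}.$$

*Proof.* Suppose $M_C$ is not onto. Then there are $w_1,\dots,w_R\in\mathbb F_2^m$, not all zero, with $\sum_r\langle w_r,M_C(a)_r\rangle=0$ for all $a$. Let $W$ be the matrix with columns $w_r$, and let $c_j\in\mathbb F_2^R$ be the $j$th column of $C$. The sum equals $\sum_j\langle a_j,L_jWc_j\rangle$. Therefore
$$L_jWc_j=0\qquad\text{for every }j.$$

By (3), a vector $c$ with $Wc\ne0$ occurs fewer than $k$ times among the columns of $C$. Since $W\ne0$, its kernel lies in some linear hyperplane $H$ of $\mathbb F_2^R$. So at most $2^Rk$ columns of $C$ lie outside $H$.

For a fixed $H$, the number of columns outside $H$ is $\mathrm{Binomial}(t,\frac12)$. A union bound over the $2^R-1$ hyperplanes finishes the proof. ∎

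**Lemma 3.3.** *If $p\le\delta/4$, then PM produces independent examples with the distribution and target described in Section 2, and with spread $\delta$.*

*Proof.* Fix a good $C$. The tuple $(\alpha_r)$ is uniform, and all fibers of $M_C$ have the same size, so $a$ is uniform. Hence $a$, $C$ and the noise vector $e$ are mutually independent. Moreover,
$$\langle\alpha_r,s\rangle=\sum_jC_{rj}\langle a_j,L_js\rangle=(Cu)_r,$$
so $b=Cu+e$.

Condition on $x$, which determines $a$ and $u$. If $u=0$, then $b=e$. If $u\neq0$, then $Cu$ would be uniform for an unrestricted random $C$. Conditioning on goodness changes the law of $C$, and hence that of $b$, by at most $p$ in total variation. Now apply Lemma 3.1. ∎

**Lemma 3.4.** *The extension of PM produces independent examples that are uniform on $\{0,1\}^{QN}$, with the stated target and spread $\delta$.*

*Proof.* As above, $x$ is uniform and independent of the $C_i$ and of $e$. Here
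$$b=\sum_{i\in S}C_ix_i+e.$$
If $f(x)=-1$, then $b=e$. Otherwise $x_i\ne0$ for some $i\in S$. A uniform $R\times Q$ matrix fails to be surjective with probability at most $2^{R-Q}\le\delta/4$, so $C_ix_i$ is within $\delta/4$ of uniform. Adding the remaining independent terms cannot increase this distance. Now apply Lemma 3.1. ∎

**Lemma 3.5.** *In both versions of PM, if $\operatorname{err}(h)\le\varepsilon=2^{-t-3}$, then Step 5 recovers the secret with probability $0.99$ from $O(\varepsilon^{-2}\log n)$ evaluations of $h$.*

*Proof.* In both versions $\mathbb P[f=-1]\ge2^{-t}=8\varepsilon$. Given $f=-1$, every variable outside the disjunction is unbiased. This is immediate in the uniform version. In the first version, $a_j$ is then uniform on $(L_js)^\perp$, so $\langle a_j,w\rangle$ is unbiased for $w\notin\{0,L_js\}$.

It follows that $\mathbb P[h=-1,x_i=1]$ is at most $\varepsilon$ for a relevant variable, and at least $4\varepsilon-\varepsilon$ for any other. We can sample $x$ without knowing the secret. Hoeffding's inequality and a union bound give all $n$ probabilities to within $\varepsilon/2$.

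This identifies the disjunction. In the first version it identifies every $L_js$, where a block with no relevant variable has $L_js=0$. By (3), these values determine $s$. ∎

For part (1), take $k=\ell=\lceil\sqrt m\rceil$. Pad the secret with zeros and the samples with random bits to reach dimension $k\ell$. Choose a constant integer $K\ge2^{R+1}$ such that the binary entropy of $2^R/K$ is at most $\gamma/2$, and put $t=Kk$. For large $m$ we have $t\le2^\ell$ and
$$p\le2^R\,2^{-(1-\gamma/2)t}\le\varepsilon^{1-\gamma}/4.$$
Both $n$ and $1/\varepsilon$ are $2^{O(\sqrt m)}$. By Lemmas 3.3 and 3.5, a polynomial-time learner yields $s$ in time $2^{O(\sqrt m)}$ with probability at least $0.66$. Repetition and a majority vote boost this probability. This proves part (1).

Part (2) follows in the same way from Lemmas 3.4 and 3.5, because $Q$ is a constant.

We turn to SC. With polynomially many fresh examples, all of its estimates are accurate with high probability, and we condition on this.

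**Lemma 3.6.** *Start greedy completion from a prefix of the target, and let $Z$ be the region where the tests of that prefix all fail. Under any distribution, the resulting list satisfies*
$$\operatorname{err}(h)\le\delta\,\mathbb P[Z]/\beta+\theta/2.$$

*Proof.* At each step, consider the first target rule $(\lambda,\sigma)$ whose test is unused. All earlier target tests fail on $Z'$, so $f=\sigma$ on $Z'\wedge\lambda$. This rule has score at most $0$, so the chosen rule has score at most $2\tau$.

At most $2n+1$ rules are appended, and their regions partition $Z$. Summing the scores gives
$$\mathbb P[x\in Z,\ h\neq y]\le\eta\,\mathbb P[Z]+(4n+2)\tau.$$
Also $\mathbb P[x\in Z,\ f\ne y]\ge(\eta-\delta)\mathbb P[Z]$, and $h=f$ outside $Z$. Thus $L(h)-L(f)\le\delta\,\mathbb P[Z]+\beta\theta/2$. Apply (2). ∎

The empty prefix gives part (3). Under the uniform distribution, each correct rule in the prefix halves $\mathbb P[Z]$, so $j_*$ correct rules are enough. Screening makes it affordable to guess them. Call target rule $i$ *live* if $\sigma_{i'}\ne\sigma_i$ for some $i<i'\le t+1$.

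**Lemma 3.7.** *Let the distribution be uniform, $n>t$, and $\delta=\varepsilon\log^d(1/\varepsilon)$ with $d$ fixed. For all sufficiently small $\varepsilon$, the set $V$ contains the variable of every live rule, and $|V|=O(\log^{2d}(1/\varepsilon))$.*

*Proof.* Put $B=B(t,d+1)$. Since $B=\Omega(\log^{d+1}(1/\varepsilon))$ and $\kappa=\Theta(\varepsilon)$, we have $2\delta/B\le\kappa$ for small $\varepsilon$.

Let rule $i$ be live, with variable $v$ and witness $i'$. Choose a set $J$ of $t$ variables that omits $v$ and contains the other variables of rules $1,\dots,i'$. Choose an assignment $z$ to $J$ under which $\lambda_{i'}$ holds and all earlier tests other than $\lambda_i$ fail. We use a squared kernel familiar from bounds on limited independence (see [2]):
$$P(x)=\Big(\frac1B\sum_{A\subseteq J,\ |A|\le d+1}\chi_A(x)\chi_A(z)\Big)^2.$$
This function is nonnegative, equals $1$ when $x_J=z$, and has mean $1/B$. Its degree is at most $2d+2$, and its Fourier coefficients have absolute sum at most $1$.

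Let $\zeta(x)=\sigma_i$ if $\lambda_i$ holds and $\zeta(x)=-\sigma_i$ otherwise, so that $\zeta=\pm\chi_{\{v\}}$. Average $f\zeta$ over $x_v$ with the other variables fixed. The result is $0$ if an earlier rule fires, and it is $0$ or $1$ otherwise. When $x_J=z$ it is $1$. Hence $\mathbb E[f\zeta P]\ge2^{-t}$, and by (1),
$$\mathbb E[y\zeta P]\ge\beta2^{-t}-2\delta/B\ge\kappa.$$
Expanding $\zeta P$ in characters gives a set $A\ni v$ with $|A|\le2d+3$ and $|\mathbb E[y\chi_A]|\ge\kappa$. So $v\in V$.

For the size bound, every selected set has $|\mathbb E[y\chi_A]|\ge\kappa/2$. Suppose $A$ contains a variable outside the first $t+3$ rules. That variable affects $f$ with probability at most $2^{-t-3}$, so $\beta|\mathbb E[f\chi_A]|\le\kappa/4$. By (1), $|\mathbb E[g\chi_A]|\ge\kappa/4$. Parseval's identity allows at most $64\delta^2/\kappa^2$ such sets. Therefore
$$|V|\le t+3+64(2d+3)\delta^2/\kappa^2.\qquad∎$$

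One of the lists built by SC now has error at most $\theta$. If the first $j_*$ target rules are live, their prefix is enumerated. It has $\mathbb P[Z]=2^{-j_*}$, and Lemma 3.6 applies. Otherwise, let $i\le j_*$ be the first rule that is not live, and note that $i\le t+1$. The first $i-1$ rules followed by the constant $\sigma_i$ form an enumerated list. It agrees with $f$ unless the first $t+1$ tests all fail, so its error is at most $\theta$.

By (2), the list returned in Step 4 has error at most $(\theta+2\tau)/\beta\le\varepsilon$. The number of prefixes is at most
$$(4|V|+1)^{j_*}=2^{O((\log\log(1/\varepsilon))^2)},$$
so the running time is $n^{2d+O(1)}\mathrm{poly}(1/\varepsilon)$.

In the cases that Lemma 3.7 excludes, take $V$ to be all variables. If $n\le t$, the same count of prefixes applies. If $\varepsilon$ exceeds a constant, then $j_*$ is bounded by a constant. This proves the first half of part (4). The second half uses the Fourier method of [4].

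**Lemma 3.8.** *Under the conditions of the converse in part (4), $M/\tau^2\ge(n/\log(1/\varepsilon))^d$.*

*Proof.* Here put $t=\log(1/\varepsilon)-3$, $\eta'=\eta-\delta/2$ and $\beta'=1-2\eta'$. For each $S\subseteq[n]$ of size $t$, let $f_S=1-2\cdot\mathbf 1[x_S=0]$, and draw labels with
$$\mathbb E[y\mid x]=\beta'\Big(1-2^{1-t}\sum_{A\subseteq S,\ |A|\ge d}\chi_A(x)\Big). \tag{4}$$
Including all subsets $A$ of $S$ would give exactly $\beta'f_S$. Hence
$$|\eta(x)-\eta'|\le2^{-t}B(t,d-1)\le8\varepsilon\log^{d-1}(1/\varepsilon)\le\delta/2.$$
So (4) is a valid instance with target $f_S$.

Compare it with the null distribution, in which $y$ is independent of $x$ and has mean $\beta'$. Write a query as $q_0(x)+yq_1(x)$, where $|q_1|\le1$. Let $\Delta_S$ be the difference between its two expectations. By Cauchy–Schwarz,
$$\Delta_S^2\le4\cdot2^{-t}\sum_{A\subseteq S,\ |A|\ge d}\mathbb E[q_1\chi_A]^2.$$
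A uniformly random $S$ contains a given $A$ with probability at most $(t/n)^{|A|}$. By Parseval's identity and Markov's inequality,
$$\mathbb P_S[|\Delta_S|>\tau]\le4\cdot2^{-t}(t/n)^d/\tau^2.$$

Fix the learner's coins, and answer with the null expectation whenever that is permitted. Except for a fraction $4M2^{-t}(t/n)^d/\tau^2$ of the sets $S$, the learner receives the same answers and returns the same hypothesis. Distinct targets disagree with probability at least $2^{-t}>2\varepsilon$, so that hypothesis succeeds for at most one $S$. Averaging over the coins gives
$$\frac23\le\binom nt^{-1}+\frac{4M2^{-t}(t/n)^d}{\tau^2}.$$
Since $\binom nt\ge3$ and $2^t\ge12$, we get $M/\tau^2\ge(n/t)^d$. ∎

This completes the proof of Theorem 1.1.

### 3.2 Two Consequences

**Two noise levels suffice.** Part (1) also holds for a learner that only handles $\eta(x)\in\{0,\eta\}$, with the noiseless points having total probability at most $100\varepsilon^{1-\gamma}/\eta$.

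To see this, append $n$ random bits $z$ to each example of PM. In the analysis, declare each point $(x,z)$ noiseless independently with probability $1-\eta(x)/\eta\le\delta/\eta$, and give it rate $\eta$ otherwise. By Markov's inequality, the noiseless set is small enough with probability $0.99$. Averaged over this set, the examples have the same law as those of PM until some point repeats. A polynomial-time learner sees a repeat with probability $o(1)$. So the reduction still recovers $s$ with probability above $0.6$.

Thus *removing* the noise from a vanishing part of the domain makes an easy problem hard.

**A Massart learner would learn DNF.** Suppose a learner for monotone disjunctions under the uniform distribution handles $\delta=\eta$ in time polynomial in $n$, $1/\varepsilon$ and $1/(1-2\eta)$. Run the extension of PM with $R=1$ and $Q=2$, and put $\beta_0=1-2\nu$. Then
$$\mathbb E[(-1)^b\mid x]=\beta_0(-1/3)^j,$$
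where $j$ counts the nonzero blocks indexed by $S$.

Replace Step 3 as follows. With probability $\frac12$, set $y=-(-1)^b$. Otherwise draw a random sign of mean $\mu\in[\beta_0/3,2\beta_0/3]$. Then $\mathbb E[y\mid x]\le-\mu/4$ for $j=0$, and $\mathbb E[y\mid x]\ge\mu/3$ for $j\ge1$. This is Massart noise with $1-2\eta=\mu/4$. If $\beta_0$ is unknown, try the powers of $\frac12$ for $\mu$ and test the candidate secrets on fresh samples.

Sparse parities are then learnable in time $\mathrm{poly}(N,2^k,1/\beta_0)$. Feldman, Gopalan, Khot and Ponnuswami [12] proved that such an algorithm learns DNF formulas and $O(\log N)$-juntas in polynomial time under the uniform distribution.

## 4 Demonstration on an Explicit Instance

The instance (4) shows how little variation is involved. Take $t=30$, so the disjunction is false with probability about $9.3\times10^{-10}$. The label is exactly independent of any $d-1$ variables, and every noise rate is within $2^{-30}B(30,d-1)$ of $\eta'$. The table evaluates this bound.

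| $d-1$ | $B(30,d-1)$ | Bound on the change in noise rate |
|---|---|---|
| 1 | 31 | $2.9\times10^{-8}$ |
| 3 | 4,526 | $4.3\times10^{-6}$ |
| 5 | 174,437 | $1.7\times10^{-4}$ |

For example, noise rates between $9.98\%$ and $10.02\%$ can hide this target from every statistic of the label and five variables.

## 5 Conclusion

Under either parity assumption, disjunctions are not learnable in polynomial time with Massart noise, however small the constant noise bound. The same follows for decision lists and every other class that contains disjunctions. Under **A2**, the largest spread that polynomial-time learners tolerate on all distributions is $\varepsilon^{1-o(1)}$. Under the uniform distribution, the limit for statistical queries is $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$.

The reductions are also quantitative. If sparse parities need time $N^{\Omega(k)}$, then part (2) gives a lower bound of $n^{\Omega(\log(1/\varepsilon))}$. Under the uniform distribution, this matches exhaustive search over short lists.

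Two questions remain. Our superpolynomial bounds need $\varepsilon\to0$, so they leave open whether each fixed accuracy can be reached in polynomial time under every distribution. We also do not know whether the polylogarithmic gain of SC extends to all distributions.
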